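# Exact power limits for Gaussian weak instrumental variable tests that use few rounds of matrix–vector products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Guo, Shi and Wang (2025) argue that Anderson–Rubin tests with very many instruments can do without ridge regularization, and hence without a matrix inversion. We determine how much power such tests can have. We consider all tests that reach the $n\times K$ instrument matrix through $q$ adaptive rounds of $o(K)$ matrix–vector products. Instruments and errors are Gaussian, and the unknown instrument covariance has eigenvalues in $[1/\kappa,1]$. For fixed $q$ and $\kappa$, with $K\to\infty$ and $K/n\to c<\infty$, we derive the exact local power envelope for every limiting spectrum and signal profile. The ridge-free statistic attains the one-round envelope among tests based on the null residual. In the worst case, $q$ rounds reduce the signal strength it needs by the factor $\kappa\tanh^2(q\operatorname{artanh}\kappa^{-1/2})\le q^2$ if $c=0$, and by an explicit factor of at most $\sqrt q$ if $c\ge1$. Sign-flip tests attain these factors and keep their level under symmetric heteroskedastic errors. For growing $\kappa$, we construct strong instruments against which tests with few rounds have no power.

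## 1 Introduction

Inference on a structural coefficient with many weak instrumental variables (IVs) usually starts from the test of Anderson and Rubin (1949) (henceforth AR). This test inverts the Gram matrix of the instruments, which is singular when their number $K$ exceeds the sample size $n$. Carrasco and Tchuente (2016), Dovì et al. (2024) and Lim et al. (2024b) therefore use a ridge inverse. Ding et al. (2025) instead replace the inverse by the identity. Their jackknifed statistic (henceforth JAR) is fast and has no tuning parameter, and they combine it with the Sup Score statistic of Belloni et al. (2012). This paper asks how far their power results can be improved at a comparable computational cost.

Existing power bounds for many weak IVs ignore computation. Andrews and Stock (2007) derive a power envelope when $K^3/n\to0$. Mikusheva and Sun (2022) show, for $K<n$, that consistent testing requires a concentration parameter of larger order than $\sqrt K$. Lim et al. (2024a) and Huo et al. (2026) gain power by combining AR and score statistics. In related problems, Goeman et al. (2006) prove local optimality of identity weighting on average over isotropic coefficients. Li et al. (2020) and Robinson and Latimer (2025) optimize power within families of regularized Hotelling tests.

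A separate literature counts the matrix–vector products needed for numerical tasks. Solving a positive definite system with condition number $\kappa$ takes about $\sqrt\kappa$ products (Nemirovsky and Yudin, 1983; Braverman et al., 2020). Dereziński et al. (2026) determine the count for randomized algorithms to within a factor of four, using the reduction to block Krylov methods of Chewi et al. (2023). These results do not bound power, because a test need not solve a linear system. We adapt the reduction of Chewi et al. (2023) and identify the statistical experiment that remains after it. The use of polynomials in the covariance to measure signal strength goes back at least to Kong and Valiant (2018).

Our main contributions are as follows. All power results concern the Gaussian model. The first two assume fixed $q$ and $\kappa$ and a finite limit of $K/n$.

- We find the exact power envelope of tests with $q$ rounds of $o(K)$ products, including tests that use the first stage. Among tests based on the null residual, the power of JAR is the one-round envelope. A moment identity decides whether further rounds help.
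- We find the minimax power over all covariances with eigenvalues in $[1/\kappa,1]$. It has closed forms when $K/n\to0$ and when $\lim K/n\ge1-1/\kappa$.
- We prove a lower bound with growing $q$ and $\kappa$. For $K=\lfloor n/2\rfloor$ and $\kappa=n$, tests with $q$ rounds of $b$ products have trivial worst-case power whenever $q^4b=o(n)$, even against strong instruments.

Section 2 defines the class of tests and our procedures. Section 3 states the theory, Section 4 evaluates the formulas, and Section 5 concludes. The Supplementary Material contains all proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The standard normal distribution function is $\Phi$, with upper $\alpha$-quantile $z_\alpha$. Let $\mathcal P_q$ be the space of real polynomials of degree at most $q$ that vanish at zero. Divided differences are written $f[x_0,\dots,x_k]$ and are extended continuously to repeated arguments. We write $a\lesssim b$ for $a=O(b)$.

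## 2 Inference procedures

We observe $n$ independent copies of $(Y,X,Z)$ from
$$Y=X\beta+\varepsilon,\qquad X=Z^\top\Pi+v,\qquad Z\in\mathbb R^K,$$
and test $H_0:\beta=\beta_0$. Stack the data as $\mathbf Y,\mathbf X\in\mathbb R^n$ and $\mathbf Z\in\mathbb R^{n\times K}$. The null residual is
$$\mathbf e=\mathbf Y-\mathbf X\beta_0=\mathbf Z\zeta+\boldsymbol\eta,\qquad \zeta=(\beta-\beta_0)\Pi,\quad \eta=\varepsilon+(\beta-\beta_0)v .$$
The statistic of Ding et al. (2025) is
$$\mathrm{JAR}=\frac{\sum_{i\ne j}e_ie_jZ_i^\top Z_j}{\{2\sum_{i\ne j}e_i^2e_j^2(Z_i^\top Z_j)^2\}^{1/2}} .$$

A **$(q,b)$-test** is given $\mathbf Y$ and $\mathbf X$ and may randomize. In each of $q$ rounds it chooses at most $b$ vectors, using everything seen so far. It receives $\mathbf Z^\top u$ for each chosen $u\in\mathbb R^n$ and $\mathbf Zu$ for each chosen $u\in\mathbb R^K$. All other computation is unrestricted. The test is *residual-based* if it uses $(\mathbf Y,\mathbf X)$ only through $\mathbf e$.

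One round with $b=K$ reveals $\mathbf Z$, so we study $b=o(K)$. Any function of the marginal scores $\mathbf Z^\top\mathbf e$ takes one round. Screening on these scores, followed by an arbitrary test on $b$ selected instruments, takes two. Each step of conjugate gradients, or of Landweber–Fridman regularization (Carrasco, 2012), takes two more.

The normalizations in Ding et al. (2025) can also be recovered in one round. Let $\mathbf e_1,\dots,\mathbf e_B$ be copies of $\mathbf e$ with independent random signs. Then JAR is exactly $\|\mathbf Z^\top\mathbf e\|^2$, standardized by the conditional mean and variance of $\|\mathbf Z^\top\mathbf e_1\|^2$. The Sup Score variances are the conditional means of $(\mathbf Z^\top\mathbf e_1)_k^2/n$. By Bernstein's inequality, averages over $B\ge\log^4K$ copies estimate all of the latter with relative error $o_P(1/\log K)$, which is negligible on the Gumbel scale.

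We now define tests that use $q$ rounds. Put $G=\mathbf Z\mathbf Z^\top/n$. After $q$ alternating multiplications of $y$ and $y'$ by $\mathbf Z^\top$ and $\mathbf Z$, the numbers $y^\top G^my'$ are known for $m\le q$. Let $B=\lfloor(b-2)/3\rfloor$ and draw independent probes $w_a,w_a'\sim N(0,I_n)$ for $a\le B$. In the manner of Hutchinson (1989), estimate $K^{-1}\operatorname{tr}G^m$ by
$$\hat s_1=\frac1{BK}\sum_aw_a^\top Gw_a,\qquad \hat s_m=\frac1{BK}\sum_a(w_a^\top G^{\lfloor m/2\rfloor}w_a')(w_a^\top G^{\lceil m/2\rceil}w_a'),\quad 2\le m\le 2q .$$

Given numbers $c,s_1,s_2,\dots$, put $M(u)=1+c\sum_{m\ge1}s_mu^m$ and define a linear map $L$ on $\mathcal P_q$ by
$$\sum_{m\ge1}L[x^m]\,u^m=\frac{M(u)}{1-xuM(u)}-M(u).\tag{2.1}$$
For example, $L[x]=x$ and $L[x^2]=x^2+2cs_1x$. Each $L[x^m]$ is monic of degree $m$, so $L$ is invertible. Let $\hat L$ be the map built from $K/n$ and the $\hat s_m$. For a chosen $f\in\mathcal P_q$, set
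$$\hat p=\hat L^{-1}f=\sum_m\hat p_mx^m,\qquad \hat V(f)=\sum_{i,j}\hat p_i\hat p_j\{\hat s_{i+j}-(K/n)\hat s_i\hat s_j\}.$$

The **polynomial AR test** $\mathrm{PAR}(f)$ computes $T_a=\mathbf e_a^\top\hat p(G)\mathbf e_a$, with $\mathbf e_0=\mathbf e$, and rejects if
$$1+\#\{1\le a\le B:T_a\ge T_0\}\le\alpha(B+1).\tag{2.2}$$

To use the first stage, we add a score term with weight $\omega$. For $y,y'\in\mathbb R^n$, let $\bar y$ be $y$ rescaled to length $\sqrt n$. Let $r(y'\mid y)$ be the residual of $y'$ on $y$, rescaled to the same length. Put
$$T(y,y')=\bar y^\top\hat p(G)\{\bar y+2\omega\,r(y'\mid y)\}.$$
The test $\mathrm{PARS}(f,\omega)$ uses $T_0=T(\mathbf e,\mathbf X)$ and $T_a=T(g_a,r(\mathbf X\mid\mathbf e))$, with independent $g_a\sim N(0,I_n)$. It rejects if (2.2) holds and $\hat V(f)>v_0$, for a small constant $v_0>0$. Both procedures are $(q,b)$-tests.

## 3 Theoretical results

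Section 3.1 lists the assumptions. Sections 3.2 and 3.3 give the power envelope and the minimax power. Section 3.4 treats growing condition numbers.

### 3.1 Assumptions

**Assumption 3.1.** $Z\sim N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$ and $\kappa>1$. The pair $(\varepsilon,v)$ is centered normal with nonsingular covariance and is independent of $Z$.

**Assumption 3.2.** $K\to\infty$ and $K/n\to c\in[0,\infty)$. The numbers $q$ and $\kappa$ are fixed, $b\to\infty$, and $b=o(K)$.

The level of a test refers to the supremum over all null laws satisfying Assumption 3.1. Upper bounds on power in this model also bind tests that are valid in larger models.

Let $\sigma^2=\operatorname{Var}\eta$, and let $(x_k,u_k)$ be the eigenpairs of $\Sigma$. We describe an alternative by its signal strength, spectrum and signal profile:
$$\lambda=\frac{n\zeta^\top\Sigma\zeta}{\sigma^2},\qquad H_n=\frac1K\sum_k\delta_{x_k},\qquad \nu_n=\sum_k\frac{x_k(u_k^\top\zeta)^2}{\zeta^\top\Sigma\zeta}\,\delta_{x_k}.$$
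A sequence of alternatives has **type $(H,\nu,\delta)$** if $H_n\to H$ and $\nu_n\to\nu$ weakly and $\lambda/\sqrt{2K}\to\delta$.

Let $\tau=\operatorname{Cov}(v,\eta)/\sigma^2$ and $\sigma_\perp^2=\operatorname{Var}(v-\tau\eta)$. The vectors $\mathbf e/\sigma$ and $\mathbf X^\circ=(\mathbf X-\tau\mathbf e)/\sigma_\perp$ have independent standard normal errors. Their conditional means are $\mathbf Z\zeta/\sigma$ and $\omega\mathbf Z\zeta/\sigma$, where
$$\omega=\frac{\sigma}{\sigma_\perp}\Big(\frac1{\beta-\beta_0}-\tau\Big).$$

Finally, for probability measures $H,\nu$ on $[1/\kappa,1]$, define
$$V_H(f)=\sum_{k=1}^qc^{k-1}\int\big(x_1\cdots x_k\,f[0,x_1,\dots,x_k]\big)^2\,dH(x_1)\cdots dH(x_k),\tag{3.1}$$
$$\rho_q(H,\nu)=\sup\Big\{\int f\,d\nu:\ f\in\mathcal P_q,\ V_H(f)\le1\Big\}\in(0,\infty].$$
The first term of (3.1) is $\int f^2dH$, also when $c=0$. The other terms are the cost of using the sample covariance in place of $\Sigma$.

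### 3.2 Theoretical results for the power envelope

**Theorem 3.1.** *Suppose that Assumptions 3.1–3.2 hold. Fix $\beta\ne\beta_0$, the error covariance, $H$, $\nu$ and $\delta\in(0,\infty)$. For every sequence of $(q,b)$-tests of asymptotic level $\alpha$, there are alternatives of type $(H,\nu,\delta)$ along which the upper limit of the power is at most*
$$\Phi\big\{-z_\alpha+\delta\sqrt{1+2\omega^2}\,\rho_q(H,\nu)\big\}.\tag{3.2}$$
*For residual-based tests, the bound holds with $\omega$ replaced by zero.*

The alternatives in Theorem 3.1 are randomly rotated and therefore dense. The theorem does not limit gains against sparse first stages. The next result shows that (3.2) cannot be lowered.

**Theorem 3.2.** *Under the conditions of Theorem 3.1, let $f\in\mathcal P_q$ and $0<v_0<V_H(f)$. Then $\mathrm{PAR}(f)$ has level $\alpha$ and $\mathrm{PARS}(f,\omega)$ has asymptotic level $\alpha$. Along every sequence of type $(H,\nu,\delta)$, their powers converge respectively to*
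$$\Phi\Big\{-z_\alpha+\delta\frac{\int f\,d\nu}{V_H(f)^{1/2}}\Big\}\quad\text{and}\quad\Phi\Big\{-z_\alpha+\delta\sqrt{1+2\omega^2}\,\frac{\int f\,d\nu}{V_H(f)^{1/2}}\Big\}.$$
*JAR has the same limiting power as $\mathrm{PAR}(x)$.*

Thus the envelope depends on the number of rounds and not on their width. An arbitrarily slowly growing $b$ does as well as $b=K/\log K$.

**Corollary 3.1.** *Under Assumptions 3.1–3.2, JAR attains the one-round envelope of residual-based tests at every $(H,\nu)$. It attains their $q$-round envelope if and only if the ratio $\int x^md\nu\big/\int x^{m+1}dH$ is the same for all $m=1,\dots,q$.*

Indeed, $\delta\rho_1(H,\nu)$ is the limit of $n\zeta^\top\Sigma^2\zeta/\{\sigma^2(2\operatorname{tr}\Sigma^2)^{1/2}\}$, the drift in Theorem 3.2 of Ding et al. (2025).

The validity of PAR does not depend on normality.

**Proposition 3.1.** *Let $\mathbf Z$ have any law, and let $H_0$ hold with errors $\varepsilon_i$ that are independent given $\mathbf Z$.*

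*(i) If the errors are conditionally symmetric, $\mathrm{PAR}(f)$ has level $\alpha$ for every $n$ and $K$.*

*(ii) Suppose that they are conditionally centered, with variances bounded away from zero and bounded fourth moments. Let $A$ be $\hat p(G)$ with its diagonal deleted. If $B\to\infty$ and $\|A\|/\|A\|_F\to0$ in probability, the rejection probability tends to $\alpha$.*

### 3.3 Theoretical results for the minimax power

Put $\rho_q^*=\inf_{H,\nu}\rho_q(H,\nu)$.

**Theorem 3.3.** *Under Assumptions 3.1–3.2, for every $\delta>0$,*
$$\sup_\phi\ \inf_{\lambda\ge\delta\sqrt{2K}}\mathbb E\phi\ \longrightarrow\ \Phi(-z_\alpha+\delta\rho_q^*).$$
*The supremum is over $(q,b)$-tests of level $\alpha$, and the infimum is over alternatives satisfying Assumption 3.1. Moreover,*
$$\rho_q^*=\begin{cases}\tanh^2\big(q\operatorname{artanh}\kappa^{-1/2}\big),&c=0,\\[6pt] \dfrac1\kappa\Big[\displaystyle\sum_{j=0}^{q-1}\big\{(1-1/\kappa)^2/c\big\}^j\Big]^{1/2},&c\ge1-1/\kappa.\end{cases}\tag{3.3}$$
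*In both cases the limit is attained by $\mathrm{PAR}(f)$ for an explicit $f$. For every $c$, $\rho_q^*$ is at most the first expression.*

JAR attains $\rho_1^*=1/\kappa$. Hence $\kappa\rho_q^*$ is the factor by which $q$ rounds can reduce the signal strength that JAR needs in the worst case. This factor is at most $q^2$, and it is at most $\sqrt q$ when $c\ge1$. As $\kappa\to\infty$, these two bounds are reached at $c=0$ and $c=1$, respectively.

### 3.4 Theoretical results for growing condition numbers

**Theorem 3.4.** *Suppose that Assumption 3.1 holds. Let $K\to\infty$, and let $n,\kappa,q,b$ and $\lambda_0>0$ vary with $K$ so that*
$$q^2=o(\kappa),\qquad q^4b=o(K),\qquad \lambda_0=o\big(\kappa\min\{n,\sqrt K/q^2\}\big).$$
*Then every sequence of $(q,b)$-tests $\phi$ of asymptotic level $\alpha$ satisfies $\limsup\inf_{\lambda\ge\lambda_0}\mathbb E\phi\le\alpha$.*

For example, take $K=\lfloor n/2\rfloor$ and $\kappa=\lambda_0=n$. The conditions reduce to $q^4b=o(n)$. The alternatives in the proof then have concentration parameter $n\Pi^\top\Sigma\Pi/\operatorname{Var}v$ close to $n/2$. These instruments are strong, and the classical AR test rejects with probability tending to one.

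## 4 Numerical studies

The numbers in this section are evaluations of our formulas, not simulations. Ding et al. (2025) use instruments with correlations $0.6^{|l-m|}$, whose limiting spectrum fills $[1/4,4]$. After rescaling, this corresponds to $\kappa=16$.

**Table 1.** The worst-case gain $\kappa\rho_q^*$ over JAR for $\kappa=16$.

| $c$ | $q=1$ | $q=2$ | $q=3$ | $q=4$ |
|---|---|---|---|---|
| 0 | 1 | 3.54 | 6.65 | 9.50 |
| 1 | 1 | 1.37 | 1.63 | 1.82 |
| 1.5 | 1 | 1.26 | 1.39 | 1.46 |

For a particular design, write $a_m=\int x^mdH$ and $d_m=\int x^md\nu$. Then (3.1) gives
$$\rho_2^2=\rho_1^2+\frac{(d_2-d_1a_3/a_2)^2}{a_4-a_3^2/a_2+ca_2^2},\qquad\rho_1^2=\frac{d_1^2}{a_2}.$$
Both expressions are scale invariant. In the dense design of Ding et al. (2025), $\nu$ is the point mass at $4$ and $(a_2,a_3,a_4)\approx(2.125,6.273,20.802)$. At their ratios $c=0.5$, $1$ and $1.5$, a second round raises the attainable drift by 23%, 16% and 12%.

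## 5 Conclusions and discussions

In the Gaussian model, the ridge-free statistic is optimal among residual-based tests that take one round of $o(K)$ products. Further rounds and the first stage improve it by the exact amounts in (3.2). The worst-case return to further rounds is large when $K\ll n$ and modest when $K\ge n$.

Our bounds concern matrix–vector access and do not cover algorithms that exploit individual entries in other ways. Proposition 3.1 needs conditionally centered errors, which is stronger than $\mathbb E(Z\varepsilon)=0$. We have no closed form for $\rho_q^*$ when $0<c<1-1/\kappa$. The envelope for $b$ proportional to $K$ remains open.

# Supplementary Material

Put $\ell=1/\kappa$. Statements about deterministic sequences are applied conditionally on random data by passing to almost surely convergent subsequences. We use the standard total variation bound
$$\mathrm{TV}\{N(0,\Lambda_0),N(0,\Lambda_1)\}\lesssim\|\Lambda_0^{-1/2}(\Lambda_1-\Lambda_0)\Lambda_0^{-1/2}\|_F.\tag{S.1}$$

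## A Auxiliary lemmas

The first lemma is a version, for rounds of products, of the reduction of Chewi et al. (2023). The proof samples Haar matrices only where they are needed, as in Lu (2021).

**Lemma A.1.** *Let $\phi(N,E)$ be the rejection probability of a $(q,b)$-test that queries a matrix $N$ and is given a matrix $E$ with the same number of rows. Let $O_1,O_2$ be independent Haar orthogonal matrices. Let $W,\tilde W$ be independent standard normal matrices with $qb$ columns. There is a measurable $\psi\in[0,1]$ such that, for all $(N,E)$,*
$$\mathbb E\phi(O_1NO_2^\top,O_1E)=\mathbb E\psi(N,W,\tilde W,\mathcal K),$$
*where*
$$\mathcal K=\big\{E^\top(NN^\top)^mE,\ \ E^\top(NN^\top)^mW,\ \ E^\top(NN^\top)^mN\tilde W:\ 0\le m\le q\big\}.$$

*Proof.* We simulate the test while specifying each $O_i$ only on a growing subspace $F_i$, initially $\{0\}$. Given its values on $F_i$, a Haar matrix is a uniformly distributed isometry from $F_i^\perp$ to $(O_iF_i)^\perp$. By induction, the following steps therefore reproduce the law of any adaptive sequence of evaluations.

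(a) To evaluate $O_iy$ for $y\notin F_i$, normalize the component of $y$ in $F_i^\perp$ and send it to a uniform unit vector of $(O_iF_i)^\perp$.

(b) To evaluate $O_i^\top u$ for $u\notin O_iF_i$, normalize the component of $u$ in $(O_iF_i)^\perp$. As its preimage, take the normalized projection on $F_i^\perp$ of an unused column of $W$ (if $i=1$) or $\tilde W$ (if $i=2$).

Begin by applying (a) to the columns of $E$. In each round, first apply (b) to all the queries. Then multiply the preimages by $N^\top$ or $N$, and apply (a) to the results. At most $qb$ columns of each Gaussian matrix are used.

After round $t$, the spaces $F_i$ consist of linear combinations of the columns of $E,W,\tilde W$ and their images under at most $t$ alternating multiplications. Store every such vector by its coefficients. Multiplication shifts the coefficients, and (a) and (b) require only inner products of the generating vectors. Those involving $E$ are entries of $\mathcal K$. The others are functions of $(N,W,\tilde W)$. Take $\psi$ to be the rejection probability of the simulation. ∎

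For $p\in\mathcal P_q$, put $C_p=p(G)-n^{-1}\{\operatorname{tr}p(G)\}I_n$.

**Lemma A.2.** *Suppose that Assumptions 3.1–3.2 hold and $H_n\to H$. Then each $K^{-1}\operatorname{tr}G^m$, $m\ge1$, converges in probability to a constant $s_m$. With $L$ defined by (2.1),*

*(i) $\sup_{\|y\|=1}\mathbb E\big|n^{-1}y^\top\mathbf Z^\top C_p\mathbf Zy-y^\top\Sigma\,(Lp)(\Sigma)\,y\big|\to0$;*

*(ii) $K^{-1}\|C_p\|_F^2\to V_H(Lp)$ in probability.*

*Proof.* By rotation, take $\Sigma$ diagonal. The columns of $\mathbf Z$ are then $\sqrt{x_k}\,\xi_k$, with independent $\xi_k\sim N(0,I_n)$. All moments of $\|G\|$ are bounded. Put $S=\mathbf Z^\top\mathbf Z/n$, $G_k=G-x_k\xi_k\xi_k^\top/n$ and $M_k(u)=\sum_{j\ge0}u^j\xi_k^\top G_k^j\xi_k/n$. The Sherman–Morrison formula gives
$$\sum_{m\ge0}(S^{m+1})_{kk}\,u^m=\frac{x_kM_k(u)}{1-x_kuM_k(u)}.\tag{S.2}$$

Suppose that $s_1,\dots,s_m$ exist, which is vacuous for $m=0$. We have $\operatorname{Var}(\xi_k^\top G_k^j\xi_k/n\mid G_k)\le2\|G_k\|^{2j}/n$. Interlacing gives $|\operatorname{tr}G^j-\operatorname{tr}G_k^j|\le\|G\|^j$. So the coefficients of $M_k$ up to order $m$ converge to those of $M$ in every $L^r$, uniformly in $k$. Averaging (S.2) over $k$ shows that $s_{m+1}$ exists. By induction we obtain the Marchenko–Pastur equation
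$$\sum_{m\ge1}s_mu^m=\int\frac{xuM(u)}{1-xuM(u)}\,dH(x).\tag{S.3}$$

Changing the signs of columns shows that $\mathbb ES^{m+1}$ is diagonal. The Gaussian Poincaré inequality gives $\operatorname{Var}(y^\top S^{m+1}y)\lesssim1/n$ uniformly over unit $y$. For $p=x^m$,
$$n^{-1}y^\top\mathbf Z^\top C_p\mathbf Zy=y^\top S^{m+1}y-n^{-1}(\operatorname{tr}G^m)\,y^\top Sy .$$
Part (i) now follows from (S.2) and (2.1).

For (ii), note that $K^{-1}\operatorname{tr}(C_{x^i}C_{x^j})\to s_{i+j}-cs_is_j$. If $c=0$, this is $\int x^{i+j}dH$ and $L$ is the identity, as required.

Let $c>0$. For small distinct $u,u'$, put $a=uM(u)$, $a'=u'M(u')$ and
$$J=\int\frac{aa'x^2}{(1-ax)(1-a'x)}\,dH(x).$$
Equation (S.3) says that $1/u=1/a+c\int x(1-ax)^{-1}dH$. Subtracting the same equation at $u'$ gives $(a-a')/(u-u')=M(u)M(u')/(1-cJ)$. Therefore
$$\sum_{i,j\ge1}(s_{i+j}-cs_is_j)u^iu'^j=\frac1c\Big\{\frac{a-a'}{u-u'}-M(u)M(u')\Big\}=M(u)M(u')\sum_{k\ge1}c^{k-1}J^k .$$
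The divided difference of (2.1) at $0,x_1,\dots,x_k$ is $M(u)a^k/\prod_i(1-ax_i)$. Hence the last series generates the bilinear form associated with (3.1), evaluated at $(L[x^i],L[x^j])$. Comparing coefficients proves (ii). ∎

**Lemma A.3.** *Under hypothesis $i\in\{0,1\}$, let $\xi\sim N(0,\Lambda_i)$. Let $P$ be an orthogonal projection of rank $d=o(K)$, and let $A_1,\dots,A_J$ be symmetric, with $J$ fixed. Suppose that $\|\Lambda_i-I\|$ and $\|A_j\|$ are $O(K^{-1/2})$, and that*
$$\operatorname{tr}(A_jA_k)\to1_{\{j=k\}},\qquad \operatorname{tr}\{(\Lambda_1-\Lambda_0)A_j\}/\sqrt2\to h_j .$$
*Then, uniformly over tests $\psi$ based on $P\xi$ and the $\xi^\top A_j\xi$,*
$$\mathbb E_1\psi\le\Phi\{\Phi^{-1}(\mathbb E_0\psi)+\|h\|\}+o(1).$$

*Proof.* Put $Q_j=\{\xi^\top A_j\xi-\operatorname{tr}(\Lambda_0A_j)\}/\sqrt2$. Fix $i$ and write $\xi=\Lambda_i^{1/2}g$ and $D_j=\Lambda_i^{1/2}A_j\Lambda_i^{1/2}$. Conditioning on $P\xi$ is the same as conditioning on $P'g$, for an orthogonal projection $P'$ of rank $d$.

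Let $\tilde D_j=(I-P')D_j(I-P')$. Then $\|D_j-\tilde D_j\|_F\le2\sqrt d\,\|D_j\|\to0$ and $\|D_j-A_j\|_F\to0$. Thus
$$Q_j=ih_j+(g^\top\tilde D_jg-\operatorname{tr}\tilde D_j)/\sqrt2+o_P(1).$$
The middle terms are independent of $P'g$. They converge jointly to $N(0,I_J)$, because $\|\tilde D_j\|\to0$. So the conditional characteristic function of $Q$ converges pointwise, in probability, to that of $N(ih,I_J)$.

We upgrade this to total variation. Let $\theta_k$ be the eigenvalues of $\sum_jt_j\tilde D_j$. Given $P'g$, the variable $t^\top Q$ is a quadratic polynomial in Gaussian variables. The modulus of the conditional characteristic function at $t$ is therefore at most $\prod_k(1+2\theta_k^2)^{-1/4}$.

Fix $\gamma\in(0,1/(4J))$. For large $K$ and all $t$, we have $\sum_k\theta_k^2\ge\|t\|^2/2$ and $\max_k\theta_k^2\le\gamma\|t\|^2$. By concavity of the logarithm, the product is at most $(1+2\gamma\|t\|^2)^{-1/(8\gamma)}$, which is integrable on $\mathbb R^J$. Fourier inversion and Scheffé's lemma show that the conditional law of $Q$ converges to $N(ih,I_J)$ in total variation, in probability.

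By (S.1), the two laws of $P\xi$ are at distance $O(\sqrt{d/K})$. Up to $o(1)$ in total variation, the test thus sees $N(ih,I_J)$ and an independent variable whose law does not depend on $i$. The Neyman–Pearson lemma completes the proof. ∎

**Lemma A.4.** *Let $A$ be symmetric with zero diagonal and $\|A\|=o(\|A\|_F)$. Let $\mathbf e=\mu+\boldsymbol\eta$, where the $\eta_i$ are independent and centered, with variances $\sigma_i^2$ bounded away from zero and bounded fourth moments. Suppose that $\max_i|\mu_i|\to0$ and $\|A\mu\|=o(\|A\|_F)$. Put $s^2=2\sum A_{ij}^2\sigma_i^2\sigma_j^2$ and $A_e=(A_{ij}e_ie_j)$. Then $(\mathbf e^\top A\mathbf e-\mu^\top A\mu)/s\xrightarrow{d}N(0,1)$ and $2\|A_e\|_F^2/s^2\to1$ in probability. As $B\to\infty$, the sign-flip $p$-value of $\mathbf e^\top A\mathbf e$ is $1-\Phi(\mathbf e^\top A\mathbf e/s)+o_P(1)$.*

*Proof.* We use the following result (de Jong, 1987; Nourdin et al., 2010). Let $y$ have independent centered coordinates with unit variances and bounded fourth moments. If $D$ is symmetric with zero diagonal and $\operatorname{tr}D^4=o(\|D\|_F^4)$, then $y^\top Dy/(\sqrt2\|D\|_F)\xrightarrow{d}N(0,1)$. Since $\mu^\top A\boldsymbol\eta=o_P(s)$, this gives the first claim.

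Put $R=\sum_i(\sum_jA_{ij}^2)^2\le\|A\|^2\|A\|_F^2$. The variable $2\|A_e\|_F^2$ has mean $s^2\{1+o(1)\}$ and variance $O(R)$, which gives the second claim.

Let $\Lambda=\operatorname{diag}(\mathbb Ee_i^2)$. The expansions of $\mathbb E\operatorname{tr}A_e^4$ and $\operatorname{tr}(\Lambda A)^4$ differ only in terms with a repeated index, whose total is $O(R)$. Hence $\operatorname{tr}A_e^4=O_P(\|A\|^2\|A\|_F^2)=o_P(\|A_e\|_F^4)$. Apply the cited result to the random signs, with $D=A_e$. The law of large numbers over the $B$ copies then gives the last claim. ∎

## B Proofs of the main results

### B.1 Proof of Theorem 3.1

Fix $t\in(0,1/2)$ and put $H^t=(1-2t)H+t\nu+tU$, where $U$ is uniform on $[\ell,1]$. Then $V_{H^t}$ is positive definite and $V_{H^t}\ge(1-2t)^qV_H$, so
$$\rho_q(H^t,\nu)\le(1-2t)^{-q/2}\rho_q(H,\nu).\tag{S.4}$$
Choose $\Sigma=\operatorname{diag}(x_k)$ with spectrum tending to $H^t$, such that the empirical law of the first $K_1=\lfloor tK\rfloor$ entries tends to $\nu$.

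Let $\lambda_0=\delta\sqrt{2K}$. Let $\Theta$ be diagonal, with entries $\lambda_0/(nK_1x_k)$ for $k\le K_1$ and zero otherwise. Draw $\theta\sim N(0,\Theta)$, and put
$$E=(\mathbf e/\sigma,\mathbf X^\circ),\qquad R=\begin{pmatrix}1&\omega\\\omega&0\end{pmatrix}.$$
The constants defining $E$ are those of the given alternative, so $E$ is a fixed invertible transformation of $(\mathbf Y,\mathbf X)$. We compare two mixtures.

- Under the alternative, $\zeta=\sigma\theta$. Then $E$ has conditional mean $(\mathbf Z\theta,\omega\mathbf Z\theta)$ and error covariance $I_2$. By the law of large numbers, $\lambda/\lambda_0\to1$ and $\nu_n\to\nu$ in probability.
- Under the null, $E$ has conditional mean $(0,\omega\mathbf Z\theta)$ and error covariance $I_2+(\lambda_0/n)R$. For large $n$, this satisfies Assumption 3.1 with $\beta=\beta_0$.

In both mixtures, rotate $(\Sigma,\Pi)$ by a Haar matrix. This preserves $\lambda$, $H_n$ and $\nu_n$. The law of the data is already invariant under rotations of $\mathbb R^n$. By Lemma A.1, the average rejection probabilities equal those of a test $\psi(\mathbf Z,W,\tilde W,\mathcal K)$ in the unrotated mixtures.

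Condition on $(\mathbf Z,W,\tilde W)$, whose law is the same in both. The vector $\xi=\operatorname{vec}E$ is then centered normal, with covariances satisfying
$$\Lambda_1-\Lambda_0=R\otimes\Gamma,\qquad\Gamma=\mathbf Z\Theta\mathbf Z^\top-(\lambda_0/n)I_n .$$
Since $\|\mathbf Z\Theta\mathbf Z^\top\|\le\kappa\lambda_0\|G\|/K_1$ and $K\lesssim n$, we have $\|\Lambda_i-I\|\lesssim K^{-1/2}$ with probability tending to one.

The collection $\mathcal K$ contains at most $4qb(q+1)=o(K)$ linear functions of $\xi$. To describe its quadratic part, choose a $V_{H^t}$-orthonormal basis $f_1,\dots,f_q$ of $\mathcal P_q$. Set
$$A_0=I_n/\sqrt n,\qquad A_j=C_{L^{-1}f_j}/\sqrt K\quad(1\le j\le q).$$
The quadratic part is equivalent to the forms $\xi^\top(F\otimes A_j)\xi$, where $F$ runs over an orthonormal basis of the symmetric $2\times2$ matrices.

The $A_j$ have norm $O_P(K^{-1/2})$. By Lemma A.2(ii) and $\operatorname{tr}C_p=0$, they are asymptotically orthonormal. Also $\operatorname{tr}\Gamma=O_P(\lambda_0/\sqrt{nK})$, so $\operatorname{tr}(\Gamma A_0)=o_P(1)$. For $j\ge1$, Lemma A.2(i) gives
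$$\frac{\operatorname{tr}(\Gamma A_j)}{\sqrt2}=\frac\delta{K_1}\sum_{k\le K_1}\frac{(\mathbf Z^\top C_{L^{-1}f_j}\mathbf Z)_{kk}}{nx_k}=\delta\int f_j\,d\nu+o_P(1).$$
Lemma A.3 therefore applies, with
$$\|h\|^2=\delta^2\|R\|_F^2\sum_j\Big(\int f_j\,d\nu\Big)^2=\delta^2(1+2\omega^2)\rho_q(H^t,\nu)^2 .$$

The map $a\mapsto\Phi\{\Phi^{-1}(a)+\|h\|\}$ is concave. By Jensen's inequality, the average power is at most $\Phi(-z_\alpha+\|h\|)+o(1)$. The same bound then holds along some sequence of type $(H^t,\nu,\delta)$. Letting $t\to0$ slowly and using (S.4) proves (3.2).

Finally, replacing $\tau$ by $1/(\beta-\beta_0)$, with $\sigma$ and $\sigma_\perp$ fixed, makes $\omega=0$ and leaves the law of $(\mathbf e,\mathbf Z)$ unchanged. This gives the bound for residual-based tests. ∎

### B.2 Proofs of Proposition 3.1, Theorem 3.2 and Corollary 3.1

**Validity of PAR.** Under conditional symmetry, $T_0,\dots,T_B$ are exchangeable given $\mathbf Z$ and the probes. This proves Proposition 3.1(i). The diagonal of $\hat p(G)$ contributes equally to all $T_a$, so Lemma A.4 with $\mu=0$ proves (ii).

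**Power of PAR.** Given $\mathbf Z$, the estimate $\hat s_m$ is unbiased for $K^{-1}\operatorname{tr}G^m$. Its conditional variance is $O_P(1/B)$, because $G$ has rank at most $K$. Hence $\hat p\to L^{-1}f$ and $\hat V(f)\to V_H(f)$ in probability. Put $C=C_{\hat p}$ and $\mu=\mathbf Z\zeta/\sigma$. Lemma A.2 yields
$$\|C\|=O_P(1),\qquad\frac{\|C\|_F^2}K=V_H(f)+o_P(1),\qquad\frac{\mu^\top C\mu}\lambda=\int f\,d\nu+o_P(1).\tag{S.5}$$

For fixed $p$, the matrix $C_p$ is traceless and has a rotation-invariant law. Given its eigenvalues, each diagonal entry has second moment $2\|C_p\|_F^2/\{n(n+2)\}$. By linearity in $p$, we get $\sum_iC_{ii}^2=O_P(1)$. The $\mu_i$ are independent $N(0,\lambda/n)$, so the Cauchy–Schwarz inequality gives $\sum_iC_{ii}\mu_i^2=O_P(\lambda/\sqrt n)$. Thus (S.5) also holds for the off-diagonal part $A$ of $C$. None of this requires $\delta<\infty$.

For $\delta<\infty$, we have $\max_i|\mu_i|=o_P(1)$ and $\|A\mu\|=O_P(K^{1/4})$. Lemma A.4 shows that the power, conditional on $\mathbf Z$ and the probes, converges in probability to the stated limit. For $f=x$ we have $\mathrm{JAR}=\mathbf e^\top A\mathbf e/(\sqrt2\|A_e\|_F)$, so the same lemma covers JAR.

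**Level of PARS.** It suffices to consider null sequences whose spectra converge to some $H'$. If $V_{H'}(f)=0$, then $\hat V(f)\le v_0$ with probability tending to one, and the test accepts. Otherwise $\|C\|_F^2$ is of order $K$. Replacing $\hat p(G)$ by $C$ shifts all $T_a$ equally, and we make this replacement.

Let $\|y\|^2=n$, and let $g\sim N(0,I_n)$ be independent of $(C,y)$. Then $g^\top y/n=O_P(n^{-1/2})$ and $g^\top Cg=O_P(\sqrt K)$. Hence $\|r(y\mid g)-y\|=O_P(1)$ and
$$T(g,y)=g^\top Cg+2\omega g^\top Cy+o_P(s_y),\qquad s_y^2=2\|C\|_F^2+4\omega^2\|Cy\|^2.\tag{S.6}$$
Given $(C,y)$, the leading part has mean zero and variance $s_y^2$. Its cumulant of order $k\ge3$ is $O(\|C\|^{k-2}s_y^2)$. So $T(g,y)/s_y$ is conditionally asymptotically standard normal.

We have $T_0=T(\mathbf e,\mathbf X^\circ)$. Under the null, $\mathbf e/\sigma$ is standard normal and independent of $(C,\mathbf X^\circ)$, whatever $\Pi$ is. Apply (S.6) to $T_0$ with $y=\bar{\mathbf X}^\circ$, and to the copies with $y=r(\mathbf X\mid\mathbf e)$. The two values of $s_y$ differ by $O_P(1)$, so the rejection probability of (2.2) tends to $\alpha$.

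**Power of PARS.** Write $\mathbf e/\sigma=\mu+g$ and $\mathbf X^\circ=\omega\mu+g'$. Since $\|\mu\|^2=O_P(\sqrt K)$, the Gram matrix of these vectors is $nI_2+O_P(\sqrt n)$. Hence
$$T_0=(1+2\omega^2)\mu^\top C\mu+g^\top Cg+2\omega g^\top Cg'+o_P(\sqrt K).$$
The random part, and each copy, is asymptotically centered normal with variance $2(1+2\omega^2)\|C\|_F^2$. The stated power follows from (S.5).

**Corollary 3.1.** The space $\mathcal P_1$ is spanned by $x$, which gives the first claim. Higher divided differences of $x$ vanish, so the $V_H$-inner product of $f$ and $x$ is $\int xf\,dH$. Thus $\rho_q=\rho_1$ exactly when $\int f\,d\nu=0$ for every $f\in\mathcal P_q$ with $\int xf\,dH=0$. This says that the two functionals are proportional. ∎

### B.3 Proof of Theorem 3.3

**The limit.** Apply Theorem 3.1 with $\omega=0$ and any $\delta'>\delta$. Letting $\delta'\downarrow\delta$ and minimizing over $(H,\nu)$ gives the upper bound.

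For the converse, the minimax theorem, applied to the compact convex set of measures $\nu$, gives
$$\rho_q^*=\inf_H\ \sup\Big\{\min_{[\ell,1]}f:\ f\in\mathcal P_q,\ V_H(f)\le1\Big\}.\tag{S.7}$$
Fix $t\in(0,\rho_q^*)$. For each $H$, some $f$ that is positive on $[\ell,1]$ satisfies $\min f/V_H(f)^{1/2}>\rho_q^*-t$. This condition is open in $H$, so by compactness finitely many $f_j$ suffice. Run PAR with the $f_j$ that minimizes $\hat V(f_j)/(\min f_j)^2$. The choice depends only on $\mathbf Z$ and the probes, so the level is preserved.

Every sequence of alternatives with $\lambda\ge\delta\sqrt{2K}$ has a subsequence of some type $(H,\nu,\delta')$, with $\delta'\in[\delta,\infty]$. If $\delta'<\infty$, the conditional power limit in B.2 gives power at least $\Phi\{-z_\alpha+\delta(\rho_q^*-t)\}-o(1)$.

If $\delta'=\infty$, take $\sigma=1$. Then (S.5) gives $\mathbf e^\top A\mathbf e/\lambda\to\int f_j\,d\nu>0$ in probability. Given $\mathbf Z$ and the probes, a sign-flipped copy has second moment at most $2\|A\|_F^2(1+\max_i\mu_i^2)^2$. The copy is therefore $O_P\{\sqrt K(1+\lambda n^{-1}\log n)\}=o_P(\lambda)$, and the power tends to one. Letting $t\to0$ proves the limit.

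**The case $c=0$.** Here $V_H(f)=\int f^2dH$. Let $\mathcal T_q$ be the Chebyshev polynomial, and put
$$a=\mathcal T_q\Big(\frac{1+\ell}{1-\ell}\Big)=\cosh(2q\operatorname{artanh}\sqrt\ell),\qquad f^*(x)=\frac{a-\mathcal T_q\{(1+\ell-2x)/(1-\ell)\}}{a-1}.$$
Then $f^*\in\mathcal P_q$ and $1\le f^*\le R$ on $[\ell,1]$, where $R=(a+1)/(a-1)=\coth^2(q\operatorname{artanh}\sqrt\ell)$. So $\min f^*/V_H(f^*)^{1/2}\ge1/R$ for every $H$.

There are points $\ell=y_0<\dots<y_q=1$ with $f^*(y_i)=1$ for even $i$ and $f^*(y_i)=R$ for odd $i$. Lagrange interpolation at zero gives weights $\gamma_i>0$ with $\sum_i(-1)^i\gamma_if(y_i)=0$ for all $f\in\mathcal P_q$. If $f\ge1$ on $[\ell,1]$, then
$$\sum_{i\text{ odd}}\gamma_if(y_i)\ \ge\ \sum_{i\text{ even}}\gamma_i\ =\ R\sum_{i\text{ odd}}\gamma_i,$$
where the equality is the case $f=f^*$. Let $H$ put mass proportional to $\gamma_i$ at each odd-indexed $y_i$. Then $\int f^2dH\ge R^2$ for all such $f$, and (S.7) gives $\rho_q^*=1/R$. Since $V_H(f)\ge\int f^2dH$ for every $c$, the inequality $\rho_q^*\le1/R$ holds in general.

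**The case $c\ge h:=1-\ell$.** Put $D=\sum_{j<q}(h^2/c)^j$. Let $H$ be the point mass at one, and write $f(x)=x\sum_{j<q}a_j(1-x)^j$. Then $V_H(f)=\sum_jc^ja_j^2$. The Cauchy–Schwarz inequality gives $f(\ell)\le\ell\{DV_H(f)\}^{1/2}$, so $\rho_q^*\le\ell\sqrt D$.

Conversely, put $\gamma=h/c\le1$ and
$$f^*(x)=x\sum_{j<q}\gamma^j(1-x)^j=\frac{x}{1-\gamma(1-x)}\,\{1-\gamma^q(1-x)^q\}.$$
Both factors are nondecreasing on $[\ell,1]$, so $\min f^*=f^*(\ell)=\ell D$. The divided differences of the terms $(1-x)^j$ at $x_1,\dots,x_k\in[\ell,1]$ are zero or have sign $(-1)^{k-1}$. Extending the sum to all $j\ge0$ therefore gives
$$\big|x_1\cdots x_k\,f^*[0,x_1,\dots,x_k]\big|\le\gamma^{k-1}\prod_{i=1}^k\frac{x_i}{1-\gamma(1-x_i)}\le\gamma^{k-1}.$$
Thus $V_H(f^*)\le\sum_{k=1}^q(c\gamma^2)^{k-1}=D$ for every $H$, and $\rho_q^*=\ell\sqrt D$. In both cases one polynomial works for all $H$, so $\mathrm{PAR}(f^*)$ attains the limit. ∎

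### B.4 Proof of Theorem 3.4

**Construction.** Put $J=q+1$ and $d=2qb$. For $1\le j\le J$, let
$$x_j=\sin^2\{j\pi/(2J)\}\ge(j/J)^2,\qquad K_j=\lfloor K/(4j^2)\rfloor .$$
Let $K_0=K-\sum_{j\ge1}K_j\ge K/2$. Let $D$ be diagonal, with a block $\ell I_{K_0}$ numbered $0$ and blocks $x_jI_{K_j}$. For large $K$ we have $\ell<x_1$ and $K_j\ge K/(8j^2)$, and $d=o(K_J)$.

Let $\gamma_j$ be the Lagrange weights for which $p(\ell)=\sum_{j\ge1}\gamma_jp(x_j)$ whenever $\deg p\le q$. The points $0,x_1,\dots,x_J$ are the Chebyshev extreme points of $[0,1]$, so the corresponding weights for evaluation at zero are $\pm1$ or $\pm2$. Moving from $0$ to $\ell<x_1$ shrinks every factor of each Lagrange polynomial. Hence $|\gamma_j|\le2$, and
$$\sum_{j\ge1}\frac1{K_j}\lesssim\frac{q^3}K,\qquad\sum_{j\ge1}\frac{\gamma_j^2}{x_jK_j}\lesssim\frac{q^3}K,\qquad\sum_{j\ge1}\frac{\gamma_j^2}{x_j^2K_j}\lesssim\frac{q^4}K.\tag{S.8}$$

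Let $\mathbf e,\mathbf u\in\mathbb R^n$ and $\Xi\in\mathbb R^{n\times K}$ be independent and standard normal, and let $O$ be an independent Haar matrix. Set
$$\mathbf Z=(\mathbf e\theta^\top+\Xi D^{1/2})O^\top,\qquad\mathbf X=\mathbf e-\mathbf u,\qquad\mathbf Y=\mathbf X\beta_0+\mathbf e .$$
For $\theta=0$, this is a null model with $\Pi=0$.

Under the alternative, let $\theta$ have independent $N(0,2\ell\lambda_0/(nK_0))$ entries in block $0$ and zeros elsewhere. Given $(\theta,O)$, this is the IV model with
$$\beta=\beta_0+1,\qquad\varepsilon=u,\qquad\Sigma=O(D+\theta\theta^\top)O^\top,\qquad\Pi=\Sigma^{-1}O\theta .$$
Regressing $e$ on $Z$ gives $\lambda=n\|\theta\|^2/\ell=2\lambda_0\{1+o_P(1)\}$. The only eigenvalue of $\Sigma$ not shared with $D$ is $\ell(1+\lambda/n)=o_P(1)$. So Assumption 3.1 and $\lambda\ge\lambda_0$ hold with probability tending to one. It remains to show that the two average rejection probabilities differ by $o(1)$.

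**Reduction.** Put $\hat{\mathbf e}=\mathbf e/\|\mathbf e\|$, $S=\|\mathbf e\|\theta+D^{1/2}\Xi^\top\hat{\mathbf e}$ and $\Xi_\perp=(I-\hat{\mathbf e}\hat{\mathbf e}^\top)\Xi$. Given $\mathbf e$, the matrix $\Xi_\perp$ is independent of $S$ and invariant under right rotations. With an independent Haar matrix $\tilde O$, we may therefore write
$$\mathbf Z^\top=(OS)\hat{\mathbf e}^\top+(OD^{1/2}\tilde O^\top)\Xi_\perp^\top .$$
Condition on $(\mathbf e,\mathbf u,\Xi_\perp)$, whose law is common to both hypotheses. The test becomes a $(q,b)$-test that is given $OS$ and queries $OD^{1/2}\tilde O^\top$. Apply Lemma A.1 with $(N,E)=(D^{1/2},S)$.

The vector $S$ is $N(0,D)$ under the null. Under the alternative, its variances in block $0$ increase by $t/K_0$, where
$$t=2\ell\lambda_0\|\mathbf e\|^2/n=o_P(\sqrt K/q^2).$$
Let subscripts denote blocks of rows. By the definition of $\gamma_j$, the collection $\mathcal K$ is a function of the following quantities, for $1\le j\le J$:
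$$Q_j=\|S_j\|^2+\gamma_j\|S_0\|^2,\qquad R_j=\big(W_j^\top S_j+\gamma_jW_0^\top S_0,\ \ \tilde W_j^\top S_j+\gamma_j\sqrt{\ell/x_j}\,\tilde W_0^\top S_0\big).$$

Put $F_j=(W_j,\tilde W_j)$. By the standard bounds on singular values of Gaussian matrices, the eigenvalues of $F_j^\top F_j$ lie in $[K_j/2,2K_j]$ for all $0\le j\le J$. The exceptional event has probability at most $2(J+1)e^{-c_1K/J^2}\to0$, for an absolute $c_1>0$. Condition on such $F_j$.

**The linear part.** Under both hypotheses $R=(R_j)$ is centered normal. Its null covariance dominates the block diagonal matrix with blocks $(x_jK_j/2)I_d$. The alternative adds a positive semidefinite matrix of rank at most $d$, because $S_0$ enters only through $F_0^\top S_0$. After whitening, this matrix has operator norm at most $4t\sum_j\gamma_j^2/(x_jK_j)$. By (S.1) and (S.8), the two laws of $R$ are at distance
$$\lesssim\frac{\sqrt d\,tq^3}K\lesssim\frac{tq^2}{\sqrt K}\Big(\frac{q^3b}K\Big)^{1/2}=o_P(1).$$

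**The quadratic part.** Split each $S_j$, $j\ge1$, along the column space of $F_j$ and its complement. This gives $Q_j=x_j\chi_j+U_j$, where the $\chi_j\sim\chi^2_{K_j-d}$ are independent of each other and of $(R,U)$. Here $U_j$ is $x_j$ times a $\chi^2_d$ variable, plus $\gamma_j\|S_0\|^2$. Put $\bar U_j=x_jd+\gamma_j\ell K_0$. Under either hypothesis,
$$\mathbb E(U_j-\bar U_j)^2\lesssim x_j^2d+\gamma_j^2(\ell^2K+t^2).$$

The location family of $\chi^2_k$ has Fisher information $1/(2k-8)$ for $k>4$. For large $k$, a shift by $s$ therefore costs $O(s^2/k)$ in squared Hellinger distance, and these costs are subadditive over independent coordinates. Condition on $(R,U)$ and then use Jensen's inequality. Replacing $U$ by $\bar U$ changes the law of $(R,Q)$ by a total variation distance whose square is
$$\lesssim\sum_{j\ge1}\frac{\mathbb E(U_j-\bar U_j)^2}{x_j^2K_j}\lesssim\frac{q^4b}K+\frac{q^4}{\kappa^2}+\frac{t^2q^4}K=o_P(1).$$
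After this replacement, $Q$ is independent of $R$ and has the same law under both hypotheses. The two laws of $\mathcal K$ are therefore at distance $o_P(1)$, and the average power is at most $\alpha+o(1)$. ∎
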